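# Towards Understanding the Implicit Bias of Asynchrony in Overparameterized Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the minimizers of a loss form a manifold, stochastic gradient descent (SGD) drifts slowly along it, and this drift decides which solution is learned. The drift is known for synchronous SGD, with or without momentum. For asynchronous training, earlier theory only tells which minimizers are linearly stable. We derive the limiting diffusion of asynchronous momentum SGD on the manifold, for general noise covariances and staleness distributions, with delays as large as the inverse step size. Under label noise the limit is the gradient flow of an explicit regularizer. Memoryless workers add the squared Frobenius norm of the Hessian to its trace, and round-robin workers replace the trace by a log-determinant barrier. In sparse regression we compute the resulting generalization gap exactly. At half of the largest stable round-robin delay, recovering the signal takes about 5.8 times as many samples as in synchronous training.

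## 1 Introduction

Large models can usually fit their training data in many ways. The minimizers of the empirical risk
$$L(x)=\frac1n\sum_{i=1}^nL_i(x),\qquad x\in\mathbb R^d,$$
then form a manifold $\Gamma$, and the test error depends on which point of $\Gamma$ the algorithm returns.

For synchronous SGD with a small step size $\eta$, this choice is well understood. Label noise pushes the iterates toward a small Hessian trace (Blanc et al., 2020; Damian et al., 2021). Building on Katzenberger (1991), Li et al. (2022) show that over $\eta^{-2}$ steps the iterates follow a diffusion on $\Gamma$, called the slow SDE. Wang et al. (2024) prove that a fixed momentum only changes its time scale.

On a parameter server, gradients are often stale. Asynchronous momentum SGD (Async-MSGD) takes
$$x_{k+1}=x_k+\mu(x_k-x_{k-1})-\eta\big[\nabla L(x_{k-\tau_k})+\xi_k(x_{k-\tau_k})\big],\tag{1.1}$$
where $\mu\in[0,1)$ is the momentum, $\tau_k$ the delay and $\xi_k$ the gradient noise. Such training is reported to lose test accuracy (Chen et al., 2016), and Giladi et al. (2020) ask how the delay affects the selection of minima. Three gaps remain.

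**(A)** Convergence rates (Koloskova et al., 2022; Mishchenko et al., 2022) do not distinguish between points of $\Gamma$. Diffusion models of staleness (Liu et al., 2018; An et al., 2020; Yu et al., 2024) do not treat motion along $\Gamma$. The generalization bounds of Deng et al. (2023) concern quadratic losses, whose minimizers all have the same Hessian.

**(B)** Giladi et al. (2020) show that a delay makes sharp minimizers linearly unstable. This excludes some minimizers but does not choose among the rest.

**(C)** Existing slow SDEs, including those for momentum (Cowsik et al., 2022; Wang et al., 2024) and Local SGD (Gu et al., 2023), use fresh gradients. Katzenberger's theorem needs a state of fixed dimension, whereas the state of (1.1) can contain order $1/\eta$ past iterates.

This leaves the following question:

> ***Which minimizer does asynchronous training select, and can the choice increase the test error?***

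We answer the first part by deriving the slow SDE of (1.1). Suppose there are $W$ workers, and put $\theta=\eta W/(1-\mu)$ and $H=\nabla^2L$. Under label noise, the iterates follow the gradient flow on $\Gamma$ of the following regularizer.

| Schedule | Regularizer |
|---|---|
| No delay, or $\theta\to0$ | $\operatorname{tr}H$ |
| Memoryless workers | $\operatorname{tr}H+\frac\theta2\operatorname{tr}H^2$ |
| Round-robin workers | $-\frac1\theta\log\det(I-\sin\theta H)$ |

The choice can increase the test error. In sparse regression, both asynchronous schedules multiply the required sample size by an explicit factor larger than one. This happens although the true solution is below the stability limit, and longer training does not repair it.

Our diffusion view of staleness follows the analysis of streaming PCA by Liu et al. (2018). They combine an ODE for the mean path with a local SDE, and treat staleness as an accumulated error. Their Lemma 3.1 follows a quantity that is constant along the ODE, and finds that staleness enters as the displacement during the delay times the stale gradient. Their SDE limit bounds the staleness error in norm, which requires $\tau_k\ll\eta^{-1/2}$. We apply a similar expansion to the projection onto $\Gamma$, keep the delay inside the local dynamics, and compute the averages of the error terms. This reaches delays of order $1/\eta$ over $\eta^{-2}$ steps.

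**Notations.** At $\zeta\in\Gamma$, let $H=\nabla^2L(\zeta)$, with pseudoinverse $H^\dagger$. Let $P$ be the orthogonal projection onto $\ker H$, let $Q=I-P$, and let $\mathcal T[a,b]=\partial^2(\nabla L)(\zeta)[a,b]$. Bilinear maps act on matrices by $\mathcal T[ab^\top]=\mathcal T[a,b]$. The nearest-point projection onto $\Gamma$ is $\pi$. For a law $\nu$ on $[0,\infty)$, we write $(\nu*f)(t)=\int f(t-u)\,\nu(du)$ and $\hat\nu(z)=\int e^{-zu}\nu(du)$. The symbol $\tilde O$ hides a fixed power of $\log(1/\eta)$, and $C$ is a constant that may change between lines.

## 2 Async-MSGD and the Manifold of Minimizers

We fix $\mu$, set $x_k=x_0$ for $k\le0$, and let the effective step size $h=\eta/(1-\mu)$ tend to zero. Put
$$m=\lceil h^{-1}\log^2(1/h)\rceil,\qquad \ell=mh.$$
The first two assumptions are customary for slow SDEs.

**Assumption 2.1.** The loss $L$ is smooth. The set $\Gamma$ is a smooth embedded submanifold of local minimizers, and its tangent space at each point is $\ker H$.

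**Assumption 2.2.** The random fields $\xi_k(\cdot)$ are i.i.d., have mean zero, and are uniformly bounded on compact sets. Their covariance $\Sigma(x)$ is smooth.

The delays may depend on one another. We only ask that their local frequencies settle.

**Assumption 2.3.** The delays are independent of the fields $\xi_k$. There are laws $\nu_h\Rightarrow\nu$ and constants $\gamma_0>0$ and $\beta\in(0,1)$ with $\sup_h\int e^{\gamma_0u}\nu_h(du)<\infty$. For every $T$, with probability tending to one, the following hold for all $k\le T/h^2$:

- $\tau_k\le m$.
- The empirical law of $h\tau_j$ over the $\lceil h^{\beta-1}\rceil$ steps starting at $k$ is within Wasserstein-1 distance $h^\beta$ of $\nu_h$.

We call $\nu$ the *staleness law* and write $\bar\theta$ for its mean.

**Lemma 2.4.** *Assumption 2.3 holds in the following cases, where $hW\to\theta\ge0$.*

1. *Round robin: $\tau_k=W-1$. Then $\nu=\delta_\theta$.*
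2. *Memoryless workers: the labels $(i_k)_{k\in\mathbb Z}$ are i.i.d. uniform on $\{1,\dots,W\}$, and $\tau_k=\min\{j\ge0:i_{k-1-j}=i_k\}$. Then $\nu$ is exponential with mean $\theta$.*
3. *The delays are i.i.d., and $h\tau_k\Rightarrow\nu$ with a uniformly bounded exponential moment.*

All proofs are in Appendix A.

## 3 Implicit Bias Analysis

We first describe the fast fluctuations normal to $\Gamma$. We then derive the slow motion that they cause, and specialize it to label noise.

### 3.1 Local Fluctuations

In a direction of curvature $\lambda>0$, the response to a unit perturbation is the function $r_\lambda$ defined by
$$\dot r_\lambda=-\lambda\,\nu*r_\lambda\ \text{ for }t>0,\qquad r_\lambda(0)=1,\qquad r_\lambda(t)=0\ \text{ for }t<0.$$
Its Laplace transform is $1/(z+\lambda\hat\nu(z))$. Call $\lambda$ *stable* if this denominator has no zero with $\operatorname{Re}z\ge0$. Let $\lambda_\nu\le\infty$ be the largest number such that all of $(0,\lambda_\nu)$ is stable, and let
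$$\Gamma_\nu=\{\zeta\in\Gamma:\|H\|<\lambda_\nu\}.$$
For $\zeta\in\Gamma_\nu$ with spectral decomposition $H=\sum_i\lambda_iv_iv_i^\top$, define
$$r_H(t)=\sum_{\lambda_i>0}r_{\lambda_i}(t)v_iv_i^\top,\qquad V(\zeta)=\int_0^\infty r_H(t)\,\Sigma(\zeta)\,r_H(t)\,dt.$$
This is the stationary covariance of a delayed Ornstein–Uhlenbeck process (Küchler and Mensch, 1992; Gushchin and Küchler, 2000). We write $r^h$ and $V^h$ for the same objects built from $\nu_h$.

**Lemma 3.1.**

1. *We have $\lambda_\nu\ge1/\bar\theta$. If $\lambda_\nu<\infty$, then $z+\lambda_\nu\hat\nu(z)$ has a zero on the imaginary axis.*
2. *For compact $J\subset(0,\lambda_\nu)$, there is $\gamma\in(0,\gamma_0/4)$ such that $|r^h_\lambda(t)|+|\dot r^h_\lambda(t)|\le Ce^{-2\gamma t}$ for $\lambda\in J$ and small $h$. The same holds for $r_\lambda$.*
3. *The function $V$ is smooth on $\Gamma_\nu$, and $V^h\to V$ locally uniformly.*

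The next lemma converts normal fluctuations into tangential motion.

**Lemma 3.2.** *At $\zeta\in\Gamma$, we have $\partial\pi=P$ and*
$$\partial^2\pi[a,b]=-H^\dagger\mathcal T[Pa,Pb]-P\mathcal T[Pa,H^\dagger b]-P\mathcal T[H^\dagger a,Pb].\tag{3.1}$$
*The function $\varphi(x)=\partial\pi(x)\nabla L(x)$ satisfies, locally uniformly in $\zeta$,*
$$\varphi(x)=\tfrac12P\mathcal T\big[H^\dagger\nabla L(x),H^\dagger\nabla L(x)\big]+O(\|x-\zeta\|^3).\tag{3.2}$$

### 3.2 Long-Run Algorithmic Dynamics

The trajectory has three phases.

**• Phase I: Approaching the Manifold.** On the scale of $1/h$ steps, the noise is negligible and the iterates follow
$$\dot{\bar X}=-\nu*\nabla L(\bar X),\qquad\bar X(t)=x_0\ \text{ for }t\le0.\tag{3.3}$$
We assume that $\bar X(t)$ converges to some $\zeta^\circ\in\Gamma_\nu$. This replaces the usual assumption that gradient flow converges. It is automatic when $x_0\in\Gamma_\nu$.

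**• Phase II: Fluctuating around the Manifold.** The distance to $\Gamma$ falls to $\tilde O(\sqrt h)$ and stays there. The normal displacement has covariance close to $hV$.

**• Phase III: Drifting along the Manifold.** Over $1/h^2$ steps, these fluctuations add up to a macroscopic motion,
$$dZ=(P\Sigma P)^{1/2}\,dB_t+b(Z)\,dt,\qquad b=\tfrac12\partial^2\pi[\Sigma]-\tfrac12P\mathcal T[V],\qquad Z(0)=\zeta^\circ,\tag{3.4}$$
where $B_t$ is a standard Brownian motion and all coefficients are evaluated at $Z$.

**Theorem 3.3.** *Let Assumptions 2.1–2.3 hold, and let the solution of (3.3) converge to $\zeta^\circ\in\Gamma_\nu$. Suppose that the solution of (3.4) almost surely exists in $\Gamma_\nu$ on $[0,T]$. Then, for every $T'\in(0,T)$, the process $(x_{\lfloor t/h^2\rfloor})_{t\in[T',T]}$ converges weakly to $Z$ as $h\to0$.*

When $\nu=\delta_0$, we have $HV+VH=Q\Sigma Q$, and (3.4) is the SDE of Li et al. (2022). Thus any $W=o((1-\mu)/\eta)$ round-robin or memoryless workers preserve the synchronous implicit bias.

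### 3.3 The Implicit Regularizer

Define
$$\rho(\lambda)=2\lambda\int_0^\infty r_\lambda(t)^2\,dt,\qquad\rho(0)=1,\qquad\psi(\lambda)=\int_0^\lambda\rho(u)\,du.$$
The number $\rho(\lambda)$ is the factor by which staleness inflates the variance at curvature $\lambda$.

**Proposition 3.4.** *Suppose that $\Sigma=\sigma^2H$ on $\Gamma$, as for least squares with label noise. Then (3.4) is the Riemannian gradient flow*
$$\dot Z=-\frac{\sigma^2}4\nabla_\Gamma R(Z),\qquad R=\operatorname{tr}\psi(H).\tag{3.5}$$

**Proposition 3.5.** *The function $\rho$ is continuous on $[0,\lambda_\nu)$ and has the following properties.*

1. *$\rho(\lambda)=1+\bar\theta\lambda+o(\lambda)$ as $\lambda\to0$.*
2. *If $\nu=\delta_0$, then $\rho\equiv1$. Otherwise $\rho>1$ on $(0,\lambda_\nu)$.*
3. *$\psi(\lambda)\to\infty$ as $\lambda\uparrow\lambda_\nu$.*
4. *If $\nu$ is exponential with mean $\theta$, then $\lambda_\nu=\infty$ and $\rho(\lambda)=1+\theta\lambda$.*
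5. *If $\nu=\delta_\theta$ with $\theta>0$, then $\lambda_\nu=\pi/(2\theta)$ and*
$$\rho(\lambda)=\frac{1+\sin\theta\lambda}{\cos\theta\lambda},\qquad\psi(\lambda)=-\frac1\theta\log(1-\sin\theta\lambda).$$

The scalar variance in part 5 is due to Küchler and Mensch (1992). By part 3, the flow (3.5) never reaches the stability boundary. Other nonlinear spectral regularizers arise from large step sizes (Damian et al., 2021) and local steps (Gu et al., 2023).

**Remark 3.6.** No staleness law $\nu\ne\delta_0$ can be absorbed into a change of time. By parts 1 and 2, we can choose $0<\lambda_1<\lambda_2<\lambda_\nu$ and $1<c<\rho(\lambda_2)/\rho(\lambda_1)$. Consider label noise and
$$L=\tfrac12\big(\lambda_1e^{-cx_3/\lambda_1}x_1^2+\lambda_2e^{x_3/\lambda_2}x_2^2\big).$$
Here $\Gamma$ is the $x_3$-axis. At the origin, $\partial_3\operatorname{tr}H=1-c<0$ and $\partial_3R=\rho(\lambda_2)-c\rho(\lambda_1)>0$. Synchronous and asynchronous training therefore move in opposite directions.

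**Remark 3.7.** Mitliagkas et al. (2016) show that memoryless asynchrony acts as momentum on the expected update. Liu et al. (2018) separate the two by their convergence rates. Proposition 3.5 separates them by the solution they select. Synchronous momentum keeps the regularizer $\operatorname{tr}H$ (Cowsik et al., 2022; Wang et al., 2024), whereas memoryless asynchrony adds $\frac\theta2\|H\|_F^2$.

## 4 Application to Sparse Regression

We use the diagonal linear network studied by Woodworth et al. (2020) and Li et al. (2022). For $x\in\mathbb R^{2p}$, put
$$a_j=x_j^2/4,\qquad w_j=a_j-a_{j+p},\qquad L(x)=\frac1{2n}\|Aw-Y\|^2,\qquad Y=Aw^*.$$
The matrix $A\in\mathbb R^{n\times p}$ has i.i.d. standard Gaussian entries. The signal $w^*$ has $s$ nonzero entries, each equal to $\pm\lambda$ for a fixed $\lambda\in(0,\lambda_\nu)$. The squared prediction error on a fresh input is $\|w-w^*\|^2$.

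Each stochastic gradient uses one uniformly chosen example, whose label is perturbed by an independent symmetric $\pm\sigma$ with $\sigma>0$. Let $\Gamma$ be the set of interpolating $x$ with positive coordinates. We consider
$$p,s\to\infty,\qquad\log s=o(\log p),\qquad\frac n{2s\log p}\to\alpha\in(0,\infty).$$
In this regime, $\alpha=1$ is the classical threshold for $\ell_1$ minimization (Donoho and Tanner, 2009).

**Theorem 4.1.** *Suppose that $\rho$ is convex, as it is for synchronous, memoryless and round-robin training. With probability tending to one over $A$, the set $\Gamma_\nu$ is nonempty, and from each of its points the flow (3.5) exists for all time and satisfies the following.*

1. *If $\alpha>\rho(\lambda)^2$, then $w(t)\to w^*$.*
2. *If $\alpha<\rho(\lambda)^2$, then $w^*$ is not a limit point of $w(t)$.*
3. *If $1<\alpha<\rho(\lambda)^2$, let $\chi\in(0,1)$ solve $\rho(\chi\lambda)=\sqrt\alpha$. Every limit point $w$ satisfies $\|w-\chi w^*\|=o(\|w^*\|)$, and hence*
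$$\frac{\|w-w^*\|^2}{\|w^*\|^2}=(1-\chi)^2+o(1).$$

By Theorem 3.3, these statements describe Async-MSGD when first $h\to0$, then $t\to\infty$, and then $p\to\infty$.

**Remark 4.2.** Take round-robin workers with $\theta\lambda=\pi/4$, which is half of the stability limit at the true solution. The sample threshold grows by the factor $(1+\sqrt2)^2\approx5.83$. At $\alpha=2$, synchronous training recovers $w^*$. Asynchronous training returns approximately $\chi w^*$ with $\chi=\frac4\pi\arcsin\frac13\approx0.43$, so its relative test error is about $0.32$. Both interpolate the data.

## 5 Open Questions

**(A)** Our limit takes $\eta\to0$ in a fixed dimension. We do not determine how small $\eta$ must be as the dimension grows, and we report no experiments.

**(B)** For noise other than label noise, $Z$ may reach the boundary of $\Gamma_\nu$. The dynamics beyond that time are not covered.

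**(C)** Pipeline parallelism gives different delays to different layers, and computation times can depend on the data. Both features fall outside our model.

## A Proofs of the Main Results

### A.1 Proof of Lemma 2.4

Let $\nu_h$ be the law of $h\tau_k$. Case 1 is immediate. In case 2, $\tau_k$ is geometric with mean $W-1$, which gives the limit and the exponential moment. In cases 2 and 3, Markov's inequality and a union bound give $\tau_k\le m$ for all $k\le2T/h^2$, with probability tending to one.

Fix a window and $j\le m$. The number of indices $k$ in the window with $\tau_k\le j$ is a function of at most $3m$ independent labels or delays. Changing one of them changes the count by at most three. Indeed, a label affects only its own delay and the delays at the next occurrences of its old and new values.

By McDiarmid's inequality, the count is within $\ell\sqrt m$ of its mean, except with probability $2e^{-\ell^2/C}$. After a union bound, every empirical distribution function is within $\tilde O(h^{1/2-\beta})$ of that of $\nu_h$ on $[0,\ell]$. The Wasserstein-1 distance is the $L^1$ distance between distribution functions, and the tail contributes $O(e^{-\gamma_0\ell})$. Hence $\beta=1/5$ works. ∎

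### A.2 Proof of Lemma 3.1

Let $J$ be any compact set of stable numbers. On $\operatorname{Re}z\ge-\gamma_0/2$, the functions $\hat\nu_h$ are analytic and uniformly bounded, and they converge locally uniformly to $\hat\nu$. In particular, $|z+\lambda\hat\nu_h(z)|\ge|z|/2$ for large $|z|$. Compactness then gives $0<\gamma<\min(1,\gamma_0)/4$ such that
$$|z+\lambda\hat\nu_h(z)|\ge(1+|z|)/C\qquad\text{on }\operatorname{Re}z\ge-2\gamma,\tag{A.1}$$
for small $h$ and all $\lambda$ near $J$. The same holds for $\nu$, so the stable numbers form an open set.

*Part 1.* On $\operatorname{Re}z\ge0$ we have $|1-\hat\nu(z)|\le\bar\theta|z|$. Thus $|z+\lambda\hat\nu(z)|\ge|z+\lambda|-\lambda\bar\theta|z|>0$ if $\lambda\bar\theta<1$. A finite $\lambda_\nu$ is not stable, by openness. A zero with positive real part would persist for slightly smaller $\lambda$ by Hurwitz's theorem, so there is a zero on the imaginary axis.

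*Part 2.* By (A.1), the Laplace transform of $r^h_\lambda(t)-e^{-t}$ is analytic and $O((1+|z|)^{-2})$ on $\operatorname{Re}z\ge-2\gamma$. Inverting along the boundary line bounds $r^h_\lambda$. The defining equation then bounds $\dot r^h_\lambda$.

*Part 3.* Fix $\lambda_0\in(0,\lambda_\nu)$. Plancherel's identity gives
$$V=\frac1{2\pi}\int G\Sigma G^*\,d\omega,\qquad G=\big(i\omega I+\hat\nu(i\omega)(H+\lambda_0P)\big)^{-1}Q.$$
By (A.1), $G$ and its derivatives in $\zeta$ are $O((1+|\omega|)^{-1})$, locally uniformly, and likewise for $\nu_h$. Both claims follow by dominated convergence. ∎

### A.3 Proof of Lemma 3.2

Near $\Gamma$, the map $\pi$ is smooth and is the gradient of $\frac12\|x\|^2-\frac12\operatorname{dist}(x,\Gamma)^2$. On $\Gamma$ its derivative is $P$. The form $\mathcal S(a,b,c)=\langle c,\partial^2\pi[a,b]\rangle$ is therefore symmetric.

Differentiating $\nabla L\circ\pi=0$ twice gives $\mathcal T[Pa,Pb]+H\partial^2\pi[a,b]=0$. Hence
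$$P\mathcal T[Pa,Pb]=0,\qquad\mathcal S(a,b,Qc)=-\langle H^\dagger c,\mathcal T[Pa,Pb]\rangle.$$
In particular, $\mathcal S$ vanishes when two arguments are normal. Differentiating $\pi\circ\pi=\pi$ twice shows that it also vanishes when all three are tangent. The three remaining terms give (3.1).

With $a=x-\zeta$, Taylor expansion gives, up to $O(\|a\|^3)$,
$$\varphi(x)=\tfrac12P\mathcal T[a,a]+\partial^2\pi[a,Ha]=\tfrac12P\mathcal T[a,a]-P\mathcal T[Pa,Qa]=\tfrac12P\mathcal T[Qa,Qa].$$
Finally, $Qa=H^\dagger\nabla L(x)+O(\|a\|^2)$. ∎

### A.4 Proof of Theorem 3.3

**Step 0: Localization and tools.** By conditioning, we may assume that the delays are deterministic and satisfy the bounds of Assumption 2.3. Let $\mathcal F_k$ be generated by the fields $\xi_j$ with $j<k$.

Fix $\epsilon_0\in(0,1)$. Choose a compact $\mathcal K_0\subset\Gamma_\nu$ containing $Z([0,T])$ with probability at least $1-\epsilon_0$. Let $\mathcal U$ be its $3\delta_0$-neighborhood in $\mathbb R^d$. For small $\delta_0$, the map $\pi$ has bounded derivatives on $\mathcal U$ and maps it into a compact $\mathcal K\subset\Gamma_\nu$. By Assumption 2.1, we may also assume
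$$\|x-\pi(x)\|\le C\|\nabla L(x)\|\qquad\text{on }\mathcal U.\tag{A.2}$$
Take $\gamma$ from Lemma 3.1 for the positive eigenvalues of $H$ on $\mathcal K$.

Multiply $L$ and the fields $\xi_k$ by a smooth cutoff that equals one on a large ball around $\mathcal U$ and the range of $\bar X$. On the event used at the end of the proof, the iterates remain in this ball, so the cutoff has no effect there.

Abbreviate $\xi_k=\xi_k(x_{k-\tau_k})$ and $g_k=\nabla L(x_k)$. The standard momentum correction $y_k=x_k+\frac\mu{1-\mu}(x_k-x_{k-1})$ satisfies
$$y_{k+1}=y_k-h(g_{k-\tau_k}+\xi_k),\qquad\|y_k-x_k\|+\|x_{k+1}-x_k\|\le Ch.\tag{A.3}$$
Let $X(t)=x_{\lfloor t/h\rfloor}$, $g(t)=\nabla L(X(t))$ and $M(t)=h\sum_{0\le k<\lfloor t/h\rfloor}\xi_k$. By Azuma's inequality and a union bound, with probability tending to one,
$$\|M(t)-M(t')\|\le\ell\sqrt{h(|t-t'|+h)}\qquad\text{for all }t,t'\in[0,T/h].\tag{A.4}$$
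All pathwise estimates below are made on this event.

**Lemma A.1.** *Let $0\le t_1\le t_2\le T/h$ with $t_1\in h\mathbb Z$, and let $B\ge h$. Suppose that $\|f\|\le C$ everywhere, and that on $[t_1-\ell,t_2]$ we have $\|f\|\le B$ and $\|f(t)-f(t')\|\le B(|t-t'|+h)^{1/2}$. Then*
$$\Big\|h\sum_{t_1/h\le k<\lfloor t_2/h\rfloor}f(kh-h\tau_k)-\int_{t_1}^{t_2}\nu_h*f\,\Big\|\le CBh^{\beta/2}(1+t_2-t_1).$$

*Proof.* Replace $\nu_h$ by its image under $u\mapsto\min(u,\ell)$. This changes $\nu_h*f$ by $O(e^{-\gamma_0\ell})$ and does not increase the distances in Assumption 2.3.

Cut $[t_1,t_2]$ into windows of $\lceil h^{\beta-1}\rceil$ steps. The last, incomplete window contributes $O(Bh^\beta)$. On a full window starting at $t'$, replacing $kh$ and the integration variable by $t'$ costs $O(Bh^{\beta/2})$ per unit time. It remains to compare the means of $f(t'-u)$ under the two laws. An optimal coupling and Jensen's inequality bound their difference by $B(h^\beta+h)^{1/2}$. ∎

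We also use variation of constants. Fix $\zeta\in\mathcal K$ and write $r=r_H^h$. Let $E$ be bounded, take values in the range of $H$, and satisfy
$$E(t)=E(t_1)-H\int_{t_1}^t\nu_h*E+F(t)\qquad\text{on }[t_1,t_2].$$
Then, on the same interval,
$$E(t)=r(t-t_1)E(t_1)-\int_{t_1}^tr(t-u)H\big[\nu_h*(E1_{(-\infty,t_1)})\big](u)\,du+F(t)+\int_{t_1}^t\dot r(t-u)F(u)\,du,\tag{A.5}$$
as one checks by Laplace transforms. If $F$ has bounded variation, the last two terms equal $\int_{(t_1,t]}r(t-u)\,dF(u)$.

**Step 1: Approaching the manifold.** Put $k_0=\lceil\ell\rceil m$ and $t_0=k_0h\asymp\ell^2$. We claim that
$$\sup_{[\ell,t_0]}\|X-\zeta^\circ\|=o(1),\qquad\sup_{[\ell,t_0]}\|g\|=O(h^{\beta/3}).\tag{A.6}$$

Let $\tilde X(t)=x_0-\int_0^{\max(t,0)}\nu_h*g$ and $\tilde g=\nabla L(\tilde X)$. Lemma A.1 with $B=O(1)$, together with (A.3) and (A.4), gives $\|X-\tilde X\|\le h^{\beta/3}$ up to time $t_0$. Therefore
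$$\dot{\tilde X}=-\nu_h*\tilde g+O(h^{\beta/3})\qquad\text{on }[0,t_0].$$
Since $\nu_h\to\nu$ in Wasserstein-1 distance, Gronwall's inequality gives $\tilde X\to\bar X$ uniformly on bounded intervals.

Take small $\delta>0$ and a much smaller $\delta'>0$. The function $\nabla L(\bar X)$ is bounded and tends to zero. So there is a fixed $t_1$ such that, for small $h$, we have $\|\tilde X(t_1)-\zeta^\circ\|\le\delta'$ and
$$\|\tilde g(t)\|\le\epsilon(t):=\delta'e^{-\gamma(t-t_1)}+h^{\beta/3}\qquad\text{for }t\le t_1.$$
Let $t_2$ be the first time after $t_1$ at which $\|\tilde X-\zeta^\circ\|=\delta$, capped at $t_0$. Put $\Theta=\sup_{t\le t_2}\|\tilde g(t)\|/\epsilon(t)$, and evaluate $H,P,Q$ at $\zeta^\circ$.

In the $\delta$-ball, $\nabla L(x)=(H+O(\delta))(x-\pi(x))$. By (A.2), this gives $\|P\tilde g\|\le C\delta\|\tilde g\|$, and so $\|\tilde g\|\le2\|Q\tilde g\|$ on $[t_1,t_2]$. Since $\nu_h*\epsilon\le C\epsilon$, the chain rule gives
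$$\frac d{dt}Q\tilde g=-H\,\nu_h*(Q\tilde g)+O\big((1+\delta\Theta)\epsilon(t)\big).$$
Now apply (A.5), using $\int_{t_1}^te^{-2\gamma(t-u)}\epsilon(u)\,du\le C\epsilon(t)$. We obtain $\Theta\le C(1+\delta\Theta)$, with $C$ independent of $\delta$ and $\delta'$. Thus $\Theta\le2C$ for small $\delta$.

Integrating $\dot{\tilde X}$ gives $\|\tilde X-\zeta^\circ\|\le C(\delta'+h^{\beta/3}t_0)<\delta$ on $[t_1,t_2]$, so $t_2=t_0$. Since $\delta'$ is arbitrarily small and $\epsilon(t)\le2h^{\beta/3}$ for $t\ge\ell$, this proves (A.6).

**Step 2: Fluctuating around the manifold.** For $\zeta\in\mathcal K$, define
$$e_k(\zeta)=-h\sum_{j=k-m}^{k-1}r^h_{H(\zeta)}\big((k-1-j)h\big)\,\xi_j.$$

**Lemma A.2.** *Let $4m\le k\le T/h^2$ and $\sqrt h\le\Delta\le1$. Suppose that $\|g_j\|\le\Delta$ for $k-4m\le j<k$. Then*
$$\|X(t)-X(t')\|=\tilde O(\Delta)\,(|t-t'|+h)^{1/2}\qquad\text{on }[kh-3\ell,kh].\tag{A.7}$$
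*If, in addition, $\zeta\in\mathcal K$ is within $C\Delta$ of some $x_j$ with $k-m\le j\le k$, then*
$$g_k=H(\zeta)e_k(\zeta)+\tilde O(\Delta^2+\Delta h^{\beta/2}),\qquad\|e_k(\zeta)\|=\tilde O(\sqrt h).\tag{A.8}$$
*The hidden factors do not depend on $\Delta$.*

*Proof.* Summing (A.3) and using (A.4) gives (A.7). Hence $\|X-\zeta\|=\tilde O(\Delta)$ and $g=H(X-\zeta)+\tilde O(\Delta^2)$ on $[kh-3\ell,kh]$. In particular, $Pg=\tilde O(\Delta^2)$ there.

Set $t_1=kh-\ell$. By (A.3) and Lemma A.1 with $f=g$, the function $E=Qg$ satisfies the hypothesis of (A.5) on $[t_1,kh]$, with
$$F(t)=-H\big(M(t)-M(t_1)\big)+\tilde O(\Delta^2+\Delta h^{\beta/2}).$$
At $t=kh$, the first two terms of (A.5) are $O(e^{-\gamma\ell})$, because $g$ is bounded. The martingale part of $F$ contributes $He_k(\zeta)$. The error in $F$ keeps its order, because $\dot r$ is integrable. The bound on $e_k$ follows from (A.4) by integration by parts. ∎

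Start from (A.6), and apply Lemma A.2 with $\zeta=\pi(x_{k-1})$, which is allowed by (A.2). Each application discards the first $4\ell$ units of time and improves a bound $\Delta$ to $\tilde O(\sqrt h+\Delta h^{\beta/3})$. After a bounded number of applications, $\|g\|=\tilde O(\sqrt h)$ on $[t_0/2,t_0]$.

Let $\kappa$ be the first $k\ge k_0$ with $\operatorname{dist}(y_k,\mathcal K_0)>2\delta_0$, capped at $\lfloor T/h^2\rfloor$. Take $\Delta_0=\ell^{C_1}\sqrt h$ with a large constant $C_1$. For $\Delta=\Delta_0$ and small $h$, (A.8) gives $\|g_k\|\le\Delta_0$. Induction on $k$ therefore yields
$$\|g_k\|\le\Delta_0\qquad\text{for }k_0/2\le k\le\kappa.\tag{A.9}$$

**Step 3: Averaging.** Set $\zeta_k=\pi(y_k)$ if $y_k\in\mathcal U$, and $\zeta_k=\zeta^\circ$ otherwise. In terms with index $k$, we evaluate $H,P,\mathcal T,\partial^2\pi$ and $e_k$ at $\zeta_{k-m}$, which is $\mathcal F_{k-m}$-measurable.

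For $k_0\le k<\kappa$, the points $x_{k-3m},\dots,x_k$ are within $\tilde O(\sqrt h)$ of $\zeta_{k-m}$, by (A.2), (A.7) and (A.9). Taylor expansion in (A.3) gives
$$\begin{aligned}\zeta_{k+1}-\zeta_k={}&-h\,\partial\pi(y_k)\xi_k+\frac{h^2}2\partial^2\pi[\xi_k,\xi_k]-h\,\partial^2\pi[y_k-x_{k-\tau_k},\,g_{k-\tau_k}]\\&-h\,\varphi(x_{k-\tau_k})+\tilde O(h^{5/2}).\end{aligned}\tag{A.10}$$
The remainders sum to $o(1)$.

Call a sequence $U_k$ *negligible* if $U_k$ is $\mathcal F_{k+1}$-measurable, $\mathbb E[U_k\mid\mathcal F_{k-m}]=0$, and $\|U_k\|_{L^2}=\tilde O(h^2)$. On each residue class modulo $m+1$, such a sequence consists of martingale differences. Doob's inequality gives
$$\Big\|\max_{N\le T/h^2}\Big\|\sum_{k_0\le k<N}U_k\Big\|\,\Big\|_{L^2}=\tilde O\big(h^2\sqrt{m/h^2}\big)=\tilde O(\sqrt h).$$
The negligible sequences below are defined on the whole probability space, without conditioning on (A.4). We treat the second, third and fourth terms of (A.10) in turn.

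*The quadratic noise term.* The sequence $h^2\partial^2\pi[\xi_k\xi_k^\top-\Sigma(x_{k-\tau_k})]$ is negligible. So the second term may be replaced by $\frac{h^2}2(\partial^2\pi[\Sigma])(\zeta_k)$.

*The displacement term.* We have $Pg_j=\tilde O(h)$ for $k-3m\le j\le k$. Thus (A.3) gives
$$P(y_k-x_{k-\tau_k})=-h\sum_{j=k-\tau_k}^{k-1}P\xi_j+\tilde O(h).$$
By (3.1) and (A.9), the third term equals, up to $\tilde O(h^{5/2})$,
$$-h^2P\mathcal T\Big[\sum_{j=k-\tau_k}^{k-1}P\xi_j,\ H^\dagger g_{k-\tau_k}\Big]\,1\{\|g_{k-\tau_k}\|\le\Delta_0\}.$$
This has conditional mean zero given $\mathcal F_{k-\tau_k}\supset\mathcal F_{k-m}$, and its $L^2$ norm is $O(h^2\sqrt m\,\Delta_0)=\tilde O(h^2)$. It is therefore negligible.

*The curvature term.* Fix $k_0\le N\le\kappa$. Let $f=\varphi(X)$ on $[t_0-\ell,Nh]$ and $f=0$ elsewhere. Both $\varphi$ and $\partial\varphi$ vanish on $\Gamma$. Hence (A.7) and (A.9) let us apply Lemma A.1 with $B=\tilde O(h)$. Moreover, shifting $f$ by $u$ changes its integral over an interval by at most $2u\sup\|f\|$. It follows that
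$$h\sum_{k_0\le k<N}\varphi(x_{k-\tau_k})=h\sum_{k_0\le k<N}\varphi(x_k)+\tilde O(h^{\beta/2}).$$
By (3.2) and (A.8), $\varphi(x_k)=\frac12P\mathcal T[e_ke_k^\top]+\tilde O(h^{1+\beta/2})$. Put
$$\Lambda_k=h^2\sum_{j=k-m}^{k-1}r_H^h\big((k-1-j)h\big)\,\Sigma(x_{j-\tau_j})\,r_H^h\big((k-1-j)h\big).$$
Orthogonality of martingale differences gives $\mathbb E[e_ke_k^\top-\Lambda_k\mid\mathcal F_{k-m}]=0$. Burkholder's inequality gives $\mathbb E\|e_k\|^4=O(h^2)$, and $\|\Lambda_k\|=O(h)$. So $hP\mathcal T[e_ke_k^\top-\Lambda_k]$ is negligible. Finally, $\Lambda_k/h$ is a Riemann sum, and Lemma 3.1 and (A.7) give $\Lambda_k/h=V(\zeta_k)+o(1)$, uniformly for $k_0\le k<\kappa$.

Combining the three terms, we obtain, in probability and uniformly for $k_0\le N\le\kappa$,
$$\zeta_N=\zeta_{k_0}+h^2\sum_{k_0\le k<N}b(\zeta_k)-h\sum_{k_0\le k<N}\partial\pi(y_k)\xi_k+o(1).\tag{A.11}$$
The conditional covariance of $\partial\pi(y_k)\xi_k$ is $(P\Sigma P)(\zeta_k)+o(1)$, and $\zeta_{k_0}\to\zeta^\circ$ by (A.6).

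**Step 4: Passing to the limit.** The square root of a $C^2$ positive semidefinite matrix function is locally Lipschitz (Stroock and Varadhan, 1979, Theorem 5.2.3). So the coefficients of (3.4) extend from $\mathcal K$ to bounded Lipschitz functions on $\mathbb R^d$. After $\kappa$, redefine $\zeta_k$ by the Euler scheme of the extended SDE, with time step $h^2$ and independent sign noise.

We use the following case of Ethier and Kurtz (1986, Theorem 7.4.1). Consider an SDE with bounded Lipschitz coefficients, and adapted chains with time step $h^2$ whose initial points converge. Suppose that each chain is its initial point plus a martingale plus a remainder, both with increments $O(h)$. Suppose also that the remainder and the predictable covariation differ by $o(1)$, locally uniformly in probability, from the time integrals of the drift and the diffusion matrix along the chain. Then the chains converge weakly to the solution of the SDE.

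By (A.11), this applies to $(\zeta_k)_{k\ge k_0}$. By pathwise uniqueness, the limit coincides with $Z$ whenever $Z$ stays in $\mathcal K_0$.

Now (A.2) and (A.9) give $\|x_k-\zeta_k\|+\|y_k-\zeta_k\|=o(1)$ for $k_0\le k\le\kappa$. An exit before the cap therefore forces $\operatorname{dist}(\zeta_\kappa,\mathcal K_0)\ge\delta_0$. By the portmanteau theorem, this has probability at most $\epsilon_0+o(1)$. Outside this event and the failure of (A.4), the cutoff is inactive and $x_k=\zeta_k+o(1)$ for all $k_0\le k\le T/h^2$. Since $k_0h^2\to0$ and $\epsilon_0$ is arbitrary, the theorem follows. ∎

### A.5 Proof of Proposition 3.4

Here $P\Sigma=0$, so the diffusion term vanishes, and $\partial^2\pi[\Sigma]=0$ by (3.1). Also $V=\frac{\sigma^2}2\rho(H)Q$.

Along $\Gamma$, the rank of $H$ is locally constant. Locally, therefore, $R=\operatorname{tr}\tilde\psi(H)$, where $\tilde\psi$ vanishes near zero and equals $\psi$ near the positive eigenvalues. For a tangent vector $v$,
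$$\partial_vR=\operatorname{tr}\big(\rho(H)Q\,\partial_vH\big)=\langle v,\mathcal T[\rho(H)Q]\rangle.$$
Thus $b=-\frac{\sigma^2}4\nabla_\Gamma R$. ∎

### A.6 Proof of Proposition 3.5

Plancherel's identity gives
$$\rho(\lambda)=\frac\lambda\pi\int_{\mathbb R}\frac{d\omega}{|i\omega+\lambda\hat\nu(i\omega)|^2},\tag{A.12}$$
which is continuous on $(0,\lambda_\nu)$ by (A.1).

*Part 1.* Let $q(\omega)=(1-\hat\nu(i\omega))/(i\omega)$. It is continuous, with $|q|\le\bar\theta=q(0)$. Substituting $\omega=\lambda u$ gives
$$\rho(\lambda)=\frac1\pi\int\frac1{1+u^2}\Big|1-\lambda\frac{iu}{1+iu}q(\lambda u)\Big|^{-2}du.$$
By dominated convergence, $(\rho(\lambda)-1)/\lambda\to\frac{2\bar\theta}\pi\int u^2(1+u^2)^{-2}du=\bar\theta$.

*Part 2.* Write $r=r_\lambda$ and $\mathcal C(u)=\int_{\mathbb R}r(t)r(t+u)\,dt$. This function is even, and $\rho(\lambda)=2\lambda\mathcal C(0)$. We have
$$1=-2\int_0^\infty r\dot r\,dt=2\lambda\int\mathcal C(u)\,\nu(du).\tag{A.13}$$
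A nonzero $L^2$ function is not periodic, so Cauchy–Schwarz gives $\mathcal C(u)<\mathcal C(0)$ for $u>0$. The claim follows.

*Part 3.* If $\lambda_\nu=\infty$, use $\rho\ge1$. Otherwise, let $i\omega_0$ be the zero given by Lemma 3.1. For $|\omega-\omega_0|\le\lambda_\nu-\lambda$, we have $|i\omega+\lambda\hat\nu(i\omega)|\le C(\lambda_\nu-\lambda)$. So (A.12) gives $\rho(\lambda)\ge1/(C(\lambda_\nu-\lambda))$ near $\lambda_\nu$, which is not integrable.

*Part 4.* The zeros solve $\theta z^2+z+\lambda=0$, so they have negative real part. For $\theta>0$, the function $v=\nu*r$ satisfies $\dot r=-\lambda v$, $\theta\dot v=r-v$ and $v(0)=0$. Integrating the derivatives of $r^2$, $v^2$ and $rv$ gives
$$\int rv=\frac1{2\lambda},\qquad\int v^2=\int rv,\qquad\int r^2=\int rv+\theta\lambda\int v^2.$$
Hence $\rho(\lambda)=1+\theta\lambda$.

*Part 5.* The equation $i\omega+\lambda e^{-i\omega\theta}=0$ first has a real solution $\omega$ at $\lambda\theta=\pi/2$. By Lemma 3.1, this identifies $\lambda_\nu$.

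On $(0,\theta)$ we have $\mathcal C'(u)=-\lambda\mathcal C(\theta-u)$, and so $\mathcal C''=-\lambda^2\mathcal C$. By (A.13), $\mathcal C(\theta)=1/(2\lambda)$, and hence $\mathcal C'(0+)=-1/2$. Thus
$$2\lambda\mathcal C(u)=\rho(\lambda)\cos\lambda u-\sin\lambda u.$$
Setting $u=\theta$ gives $\rho$, and integrating gives $\psi$. ∎

### A.7 Proof of Theorem 4.1

The proof uses the known mirror-descent form of diagonal networks (Woodworth et al., 2020) and the least-squares dual certificate of Fuchs (2004).

**Step 1: The flow solves a convex program.** Let $\bar A=[A,-A]$, and denote columns by subscripts. Almost surely $A$ has full row rank. Then Assumptions 2.1 and 2.2 hold, and $\Sigma=\sigma^2H$ on $\Gamma$. The positive eigenvalues of $H$ are those of
$$K(a)=\frac1n\bar A\operatorname{diag}(a)\bar A^\top.$$
So $R(a)=\operatorname{tr}\psi(K(a))$, which we consider on the convex set
$$\mathcal P=\{a\ge0:\ \bar Aa=Y,\ \|K(a)\|<\lambda_\nu\}.$$
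Since $\rho$ is convex and $\rho'(0)=\bar\theta$, the function $\rho(u)-\bar\theta u$ is nondecreasing. Hence $\psi$ and $R$ are convex. Moreover, $R$ is $C^1$, with $\partial_jR=\bar A_j^\top\rho(K)\bar A_j/n>0$.

In the variables $a$, the flow (3.5) reads
$$\frac d{dt}\log a=-\frac{\sigma^2}4\big(\nabla R(a)-\bar A^\top q(t)\big)$$
for a multiplier $q(t)$. Let $D(a',a)=\sum_j\big(a_j'\log(a_j'/a_j)-a_j'+a_j\big)\ge0$. For $a'\in\mathcal P$,
$$\frac d{dt}D(a',a)=\frac{\sigma^2}4\langle\nabla R(a),a'-a\rangle\le\frac{\sigma^2}4\big(R(a')-R(a)\big).\tag{A.14}$$

The function $R$ decreases along the flow. Its sublevel sets in $\mathcal P$ are compact, by $\psi(u)\ge u$ and Proposition 3.5(3). Taking $a'=a(0)$ in (A.14) shows that no coordinate reaches zero in finite time. So the flow exists for all time. Since $D\ge0$, (A.14) also gives $R(a(t))\downarrow\min_{\mathcal P}R$. Every limit point is therefore a minimizer, and it remains to locate the minimizers.

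**Step 2: Gaussian estimates.** All statements below hold with probability tending to one. Let $S$ be the support of $w^*$, and let $\Pi$ be the projection onto the span of $A_S$. Since $s+\log p=o(n)$, standard Gaussian concentration gives
$$\max_j\big|\|A_j\|^2/n-1\big|=o(1),\qquad\|A_S^\top A_S/n-I\|=o(1),\qquad\max_{j\notin S}\|\Pi A_j\|^2=o(n).$$
In particular, $\|Y\|=(1+o(1))\lambda\sqrt{ns}$.

Let $a^*$ consist of the positive and negative parts of $w^*$. Then $K(a^*)=\lambda\Pi+o(1)$ in operator norm, so $a^*\in\mathcal P$. Adding a small constant to all its coordinates gives a point of $\Gamma_\nu$. The numbers $R_j=\partial_jR(a^*)=\partial_{j+p}R(a^*)$ satisfy, uniformly in $j$,
$$R_j=\rho(\lambda)+o(1)\quad(j\in S),\qquad R_j=1+o(1)\quad(j\notin S).\tag{A.15}$$

Let $v\in\mathbb R^S$ depend only on $A_S$, and put $q=A_S(A_S^\top A_S)^{-1}v$. This vector is independent of the other columns, so
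$$A_S^\top q=v,\qquad\max_{j\notin S}|A_j^\top q|\le\sqrt{2\log p}\,\|q\|=(1+o(1))\frac{\|v\|}{\sqrt{\alpha s}}.\tag{A.16}$$

**Step 3: Proof of part 1.** Take $v_j=R_j\operatorname{sign}w_j^*$. If $\alpha>\rho(\lambda)^2$, then (A.15) and (A.16) show that $\nabla R(a^*)-\bar A^\top q$ vanishes on the support of $a^*$ and is positive elsewhere. Convexity gives
$$R(a)\ge R(a^*)+\langle\nabla R(a^*)-\bar A^\top q,\,a\rangle\qquad\text{on }\mathcal P.$$
Every minimizer is thus supported in the support of $a^*$. Since $A_S$ is injective, it equals $a^*$.

**Step 4: Proof of part 2.** We construct an interpolant that is spread over many irrelevant features. Put $\hat Y=Y/\|Y\|$. For a fixed $\epsilon\in(0,1)$, let
$$\vartheta=(1-\epsilon)\sqrt{2\log p},\qquad J=\{j\notin S:\ \vartheta\le A_j^\top\hat Y\le\vartheta+1\}.$$
Then $|J|\ge p^\epsilon$. Given $A_S$ and all the numbers $A_j^\top\hat Y$, the components $A_j^\perp$ orthogonal to $\hat Y$, for $j\in J$, are independent standard Gaussian vectors. Since $n=p^{o(1)}$, the averages over $J$ of $A_j^\perp$ and of $(A_j^\top\hat Y)A_j^\perp$ have norm at most $p^{-\epsilon/3}$. The average of $A_j^\perp(A_j^\perp)^\top$ has norm at most $1+o(1)$. Consequently,
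$$\frac1{|J|}\sum_{j\in J}A_jA_j^\top\preceq(\vartheta+1)^2\hat Y\hat Y^\top+(1+o(1))I.$$

Put equal positive weights on $J$, chosen to match $Y$ in the direction $\hat Y$. Their total is $(1+o(1))\|Y\|/\vartheta$, and the residual has norm at most $p^{-\epsilon/3+o(1)}$. The first $2n$ columns of $A$ have smallest singular value at least $\sqrt n/3$. They therefore remove the residual with a correction of $\ell_1$ norm at most $p^{-\epsilon/4}=o(1/n)$.

Letting $\epsilon\to0$ slowly, we obtain $\bar a\ge0$ with $\bar A\bar a=Y$ and with mass $o(1)$ on the features in $S$. It satisfies
$$\|\bar a\|_1=(1+o(1))\lambda s\sqrt\alpha,\qquad K(\bar a)\preceq(1+o(1))\Big(\frac\lambda{\sqrt\alpha}\hat Y\hat Y^\top+\frac{\lambda s\sqrt\alpha}nI\Big).\tag{A.17}$$
By (A.15),
$$\langle\nabla R(a^*),\bar a-a^*\rangle=\lambda s\big(\sqrt\alpha-\rho(\lambda)+o(1)\big).$$
This is negative when $\alpha<\rho(\lambda)^2$, so $a^*$ is not a minimizer. Every $a\in\mathcal P$ that represents $w^*$ satisfies $a\ge a^*$, and hence $R(a)\ge R(a^*)$. Part 2 follows.

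**Step 5: Proof of part 3.** Here $\rho(\lambda)>1$, so $\bar\theta>0$. Consider $\chi a^*+(1-\chi)\bar a$. We use (A.17), the inequality $\alpha>1$, and the fact that $\hat Y$ lies in the range of $\Pi$. The matrix $K$ of this point is dominated by a matrix with the following spectrum:

- one eigenvalue at most $\lambda+o(1)$;
- $s-1$ eigenvalues equal to $\chi\lambda+o(1)$;
- $n-s$ eigenvalues equal to $(1+o(1))(1-\chi)\lambda s\sqrt\alpha/n=o(1)$.

The point therefore lies in $\mathcal P$. Since $\psi'(0)=1$,
$$\min_{\mathcal P}R\le s\big[\psi(\chi\lambda)+(1-\chi)\lambda\sqrt\alpha\big]+o(s).\tag{A.18}$$

For the matching lower bound, let $u$ be a unit vector and $K'\succeq0$. Jensen's inequality gives, within the domain of $\psi$,
$$\frac d{dt}\operatorname{tr}\psi(K'+tuu^\top)=u^\top\rho(K'+tuu^\top)u\ge\rho(t).$$
Let $a$ be a minimizer representing $w$, and put $\tilde w_j=w_j\|A_j\|^2/n$. Adding the rank-one terms of $K(a)$ one at a time gives a case of Rotfel'd's trace inequality,
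$$R(a)\ge\sum_j\psi(|\tilde w_j|).$$
In particular, $\|w\|_1=O(s)$.

Apply (A.16) with $v_j=\sqrt\alpha\operatorname{sign}w_j^*$. Then
$$\lambda s\sqrt\alpha=q^\top Y=q^\top Aw\le\sqrt\alpha\sum_{j\in S}\tilde w_j\operatorname{sign}w_j^*+\sum_{j\notin S}|\tilde w_j|+o(s).\tag{A.19}$$
The function $\psi(|\cdot|)$ is $\bar\theta$-strongly convex, with $\psi'(0)=1$ and $\psi'(\chi\lambda)=\sqrt\alpha$. Hence
$$\psi(|\tilde w_j|)\ge\frac{\bar\theta}2(\tilde w_j-\chi w_j^*)^2+\begin{cases}\psi(\chi\lambda)+\sqrt\alpha\,(\tilde w_j\operatorname{sign}w_j^*-\chi\lambda),&j\in S,\\|\tilde w_j|,&j\notin S.\end{cases}$$
Summing over $j$ and using (A.19) gives
$$R(a)\ge s\big[\psi(\chi\lambda)+(1-\chi)\lambda\sqrt\alpha\big]+\frac{\bar\theta}2\|\tilde w-\chi w^*\|^2-o(s).$$
Comparison with (A.18) yields $\|\tilde w-\chi w^*\|^2=o(s)$. Since $\tilde w_j=(1+o(1))w_j$ uniformly in $j$ and $\|w^*\|^2=\lambda^2s$, part 3 follows. ∎
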